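# How Much Can a Normal Observation with Unknown Mean Improve Predictive Density Estimation for a Chi-squared Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamura and Kubokawa (2020) showed that a normal observation with unknown mean can be used to improve the best equivariant predictive density of a Chi-squared variable under the Kullback-Leibler loss. We ask how large the improvement can be. If the mean were known to be zero, pooling would lower the risk by an amount $G$ which is unbounded in the dimension and the future sample size. We show that their hierarchical Bayesian densities with $b\ge1$ always gain less than one nat. In contrast, the maximum of two hazard rates defines a density which dominates the best equivariant one and is everywhere within one nat of the pooled one. At zero mean it gains more than $G-1$, and the constant $1$ is best possible among all minimax predictive densities. Finally, adding a point mass to the Brewster-Zidek prior gives admissible minimax densities with unbounded gain, and we find the exact range of weights for which minimaxity holds.

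## 1 Introduction

Let $X\sim \mathrm N_p(\mu,I_p/\eta)$, $V\sim\chi^2(n_1)/\eta$ and $W\sim\chi^2(n_2)/\eta$ be independent. The dimension $p$ and the real numbers $n_1,n_2>0$ are known, while $\mu\in\mathbb R^p$ and $\eta>0$ are not. Having seen $(X,V)$, we estimate the density $p_2(\cdot\,|\eta)$ of $W$ by a predictive density $\hat p(\cdot\,;X,V)$, whose risk in nats is
$$
R((\mu,\eta),\hat p)=E\Big[\log\frac{p_2(W|\eta)}{\hat p(W;X,V)}\Big].
$$
We write
$$
k=n_1/2,\quad l=n_2/2,\quad \kappa=k+l,\quad m=p/2,\quad T=\|X\|^2,\quad \theta=\eta\|\mu\|^2 .
$$

There are two obvious candidates,
$$
\hat p^{\rm O}(w)=\frac{V^{k}w^{l-1}}{B(k,l)(V+w)^{\kappa}},\qquad
\hat p^{\rm P}(w)=\frac{(V+T)^{k+m}w^{l-1}}{B(k+m,l)(V+T+w)^{\kappa+m}} .
$$
The first is the best equivariant density. It ignores $X$ and has constant risk $R_{\rm O}$. We call
$$
\Delta((\mu,\eta),\hat p)=R_{\rm O}-R((\mu,\eta),\hat p)
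$$
the *gain* of $\hat p$, and we use *minimax* to mean that the gain is nonnegative at every parameter value.

The second candidate pools $X$ with $V$ as if $\mu=0$ were known. Let $R_{\rm P}$ be its risk at $\mu=0$, and put $G=R_{\rm O}-R_{\rm P}$. In a gamma scale model the Jeffreys predictive density minimizes the maximum risk (Liang and Barron (2004); see also Proposition 2.2 of Li and Komaki (2026)). Hence $G$ is the most that can be gained, uniformly in $\eta$, by someone who knows that $\mu=0$. By Lemma 5.1,
$$
\tfrac12L\le G\le L,\qquad L=\log\Big\{1+\frac{p\,n_2}{n_1(n_1+n_2+p)}\Big\}. \tag{1.1}
$$
Thus $G\to\infty$ exactly when $\min\{p,n_2\}/n_1\to\infty$. The risk of $\hat p^{\rm P}$, however, is unbounded in $\mu$.

Hamura and Kubokawa (2020) studied the Bayesian predictive densities $\hat p^{(b,a)}$ for the priors
$$
\pi_{b,a}(\mu,\eta)=\int_0^1\mathrm N_p\Big(\mu\,\Big|\,0,\frac{1-\gamma}{\gamma\eta}I_p\Big)(1-\gamma)^{b-1}\gamma^{-a-1}\eta^{-a-1}\,d\gamma,\qquad b>0,\ a<m,
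$$
and gave conditions for minimaxity when $b=1$ or $b=n_1/2$. Their theorems concern the sign of the gain. Our question concerns its size: *how much of $G$ can a minimax density collect?* In other words, we study
$$
M=\sup_{\hat p\ \text{minimax}}\ \inf_{\eta>0}\ \Delta((0,\eta),\hat p),
$$
where $\hat p$ need not be equivariant. The main result is that
$$
G-1<M\le G\qquad\text{for all }p,n_1,n_2,
$$
and that no smaller constant can replace $1$. An explicit minimax density thus collects all but one nat of $G$, whereas the densities $\hat p^{(b,a)}$ with $b\ge1$ collect less than one nat. The new densities are defined in Section 2 and their risks are studied in Section 3.

For point estimation of the variance, the use of $X$ goes back to the truncated estimator of Stein (1964) and the generalized Bayes estimator of Brewster and Zidek (1974). Maruyama (2026) gives a recent minimaxity result. Rukhin (1987) found the attainable improvement to be only a few percent when $p=1$, and Rukhin (1992) related the high-dimensional problem to the estimation of a positive normal mean. The trade-off between maximum risk and risk at a chosen point was studied by Hodges and Lehmann (1952) and Bickel (1983).

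In prediction, dominance with unknown mean and variance was obtained by Kato (2009) and Boisbunon and Maruyama (2014). For gamma models, L'Moudden, Marchand, Kortbi and Strawderman (2017) treated a restricted scale. Komaki (2026) and Li and Komaki (2026) settled the admissibility of the Jeffreys density, and the latter paper improves on it in three or more dimensions with a prior that has an atom. For a normal mean, Maruyama (2004), following an idea of Stein, combined a point mass with a hierarchical prior, and we borrow that device. To our knowledge, neither the size of $M$ nor its unboundedness has been established before.

## 2 Predictive Densities

Let $S_{\rm O},S_{\rm P}$ be the survival functions of $\hat p^{\rm O},\hat p^{\rm P}$, and let $h_{\rm O}=\hat p^{\rm O}/S_{\rm O}$ and $h_{\rm P}=\hat p^{\rm P}/S_{\rm P}$ be their hazard rates. Stein's truncation takes the larger of the unpooled and pooled estimates of $\eta$. We apply it to the hazard rates and define
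$$
h_*=\max\{h_{\rm O},h_{\rm P}\},\qquad \hat p^*(w)=h_*(w)\exp\Big\{-\int_0^wh_*(u)\,du\Big\}. \tag{2.1}
$$
This is a probability density with no tuning parameter. It follows $\hat p^{\rm O}$ up to a point and has the lighter tail of $\hat p^{\rm P}$ beyond it.

**Proposition 2.1.** *There is $w_0=w_0(T,V)\in[0,\infty)$ such that $h_{\rm O}>h_{\rm P}$ on $(0,w_0)$ and $h_{\rm O}<h_{\rm P}$ on $(w_0,\infty)$. Consequently,*
$$
\hat p^*(w)=\begin{cases}\hat p^{\rm O}(w),& w\le w_0,\\[2pt] \{S_{\rm O}(w_0)/S_{\rm P}(w_0)\}\,\hat p^{\rm P}(w),& w>w_0.\end{cases}
$$
*Moreover, $\hat p^*=\hat p^{\rm P}$ if and only if $(1+T/V)^l\le B(k,l)/B(k+m,l)$.*

When $n_2=2$, for example,
$$
h_*(w)=\frac12\max\Big\{\frac{n_1}{V+w},\frac{n_1+p}{V+T+w}\Big\},\qquad w_0=\max\Big\{0,\frac{n_1T}{p}-V\Big\}.
$$

Our second construction is Bayesian. For $\lambda>0$, we add a point mass at $\mu=0$ to the Brewster-Zidek prior $\pi_{1,0}$:
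$$
\pi_{[\lambda]}(d\mu,d\eta)=\pi_{1,0}(\mu,\eta)\,d\mu\,d\eta+\lambda\,\delta_0(d\mu)\,\eta^{-1}d\eta .
$$
For $j>0$ and $x\in\mathbb R$, let
$$
f_j(x)=\frac{e^{mx}}{B(m,j)(1+e^x)^{m+j}},\qquad F_j(x)=\int_{-\infty}^xf_j(u)\,du,\qquad H_j=F_j+\lambda f_j .
$$
Here $f_j$ is the density of the logarithm of a ratio of independent standard gamma variables with shapes $m$ and $j$.

**Proposition 2.2.** *The Bayesian predictive density for $\pi_{[\lambda]}$ is*
$$
\hat p^{[\lambda]}(w)=\hat p^{\rm O}(w)\,\frac{H_\kappa(\log\{T/(V+w)\})}{H_k(\log(T/V))}.
$$

## 3 Dominance and the Size of the Gain

We begin with the truncated density.

**Theorem 3.1.** *For all $p,n_1,n_2$ and all $(\mu,\eta)$,*
$$
R((\mu,\eta),\hat p^*)<\min\big\{R_{\rm O},\ R((\mu,\eta),\hat p^{\rm P})+1\big\}.
$$
*In particular, $M>G-1$.*

A large gain is therefore available on a growing neighborhood of the origin. After averaging, it is also available uniformly over sparse means of any magnitude.

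**Corollary 3.1.**

(i) *For all $(\mu,\eta)$,*
$$
\Delta((\mu,\eta),\hat p^*)>\max\Big\{0,\ G-1-\frac{\theta^2}{4(n_1+p)}\Big\}.
$$

(ii) *Let $s\le p/2$ be a positive integer. Choose $2s$ disjoint blocks of $d=\lfloor p/(2s)\rfloor$ coordinates of $X$, compute (2.1) from each block and $V$, and average the $2s$ densities. The average dominates $\hat p^{\rm O}$. Whenever $\mu$ has at most $s$ nonzero coordinates, its gain exceeds $G_d-1-\log2$, where $G_d$ is $G$ with $p$ replaced by $d$.*

The hierarchical densities behave very differently.

**Theorem 3.2.** *If $\hat p(w)/\hat p^{\rm O}(w)$ is strictly decreasing in $w$ for almost every $(X,V)$, then $\Delta((\mu,\eta),\hat p)<1$ for all $(\mu,\eta)$. This applies to $\hat p^{(b,a)}$ for every $b\ge1$ and $a<m$.*

When $n_1\ge2$, Theorem 3.2 covers every density shown to be minimax by Hamura and Kubokawa (2020). It does not cover their choice $b=n_1/2$ when $n_1<2$.

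Next we show that some loss relative to $G$ cannot be avoided.

**Theorem 3.3.**

(i) *For all fixed $p$ and $n_2$, we have $G-M\to1$ as $n_1\to0$. Hence no family of predictive densities satisfies Theorem 3.1 with a constant smaller than $1$.*

(ii) *Along any sequence of $(p,n_1,n_2)$ with $G\to\infty$,*
$$
\liminf\,(G-M)\ge1-\log(e-1)=0.458\ldots
$$

Part (i) uses noninteger $n_1$, which the model allows. Part (ii) shows that for integer $n_1$, too, no minimax density can beat $\hat p^*$ at $\mu=0$ by $0.55$ nat, uniformly in $\eta$, once $G$ is large. We do not determine the exact value of $M$.

We make no admissibility claim for $\hat p^*$. The last theorem shows that an unbounded gain is compatible with admissibility. Let $\psi$ be the digamma function and
$$
\zeta(x)=\log\Gamma(x)-x\psi(x)+x .
$$

**Theorem 3.4.** *Let $\lambda>0$.*

(i) *The density $\hat p^{[\lambda]}$ is minimax if and only if $\lambda\le2/n_1$. In that case its gain is strictly positive at every $(\mu,\eta)$.*

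(ii) *It is admissible among all predictive densities.*

(iii) *If $\lambda=2/n_1$, then $\Delta((0,\eta),\hat p^{[\lambda]})>G-A$, where*
$$
A=\zeta(k)+\log k+\zeta(m)-\zeta(m+k).
$$

The number $A$ does not depend on $n_2$, and it decreases in $p$ because $\zeta$ is convex. For fixed $n_1$, an explicit admissible minimax density therefore gains $G-O(1)$ at $\mu=0$. Without the point mass we recover $\hat p^{(1,0)}$, whose gain at $\mu=0$ is exactly zero. Unlike the constant in Theorem 3.1, $A$ is not bounded in $n_1$.

## 4 Numerical Illustration

Let $p=n_2\to\infty$ with $n_1$ fixed. By Lemma 5.1 and Stirling's formula, $R_{\rm O}\to\infty$ and $R_{\rm P}\to\frac12\log2$. The risk of every $\hat p^{(b,a)}$ with $b\ge1$ then diverges, however the hyperparameters are chosen. The risks of $\hat p^*$ and $\hat p^{[2/n_1]}$ at $\mu=0$ stay bounded.

The table gives risks at $\mu=0$ for $n_1=2$. The entries are evaluations of Lemma 5.1 and of the bounds in Section 3, not simulations.

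| $p=n_2$ | $100$ | $1000$ | $10000$ |
|---|---|---|---|
| $\hat p^{\rm O}$ | 2.12 | 3.27 | 4.42 |
| $\hat p^{(b,a)}$, any $b\ge1$ and $a<m$ | $>1.12$ | $>2.26$ | $>3.41$ |
| $\hat p^{[1]}$ (admissible and minimax) | $<1.94$ | $<1.93$ | $<1.93$ |
| $\hat p^{*}$ (minimax) | $<1.35$ | $<1.35$ | $<1.35$ |
| $\hat p^{\rm P}$ (not minimax) | 0.34 | 0.35 | 0.35 |

## 5 Appendix

We use the representation $\eta T\,|\,Z\sim\chi^2(p+2Z)$, where $Z\sim\mathrm{Po}(\theta/2)$. Let
$$
U=\log\frac TV,\qquad U'=\log\frac T{V+W}.
$$
At $\mu=0$ these have densities $f_k$ and $f_\kappa$, and at any other $\mu$ they are stochastically larger. By Proposition 2.2, whose proof uses none of the lemmas,
$$
\Delta((\mu,\eta),\hat p^{[\lambda]})=E\log H_\kappa(U')-E\log H_k(U). \tag{5.1}
$$
Both expectations are bounded in $(\mu,\eta)$, since $H_j$ is bounded and $H_j\ge F_j$.

Let $\mathcal E_j=-\int f_j\log f_j$, and let $\sigma_j^2=\psi'(m)+\psi'(j)$ be the variance of $f_j$. The usual recurrence for the incomplete beta function reads
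$$
F_j+f_j/j=F_{j+1}. \tag{5.2}
$$

### 5.1 Lemmas

**Lemma 5.1.**

(i) *The functions $\zeta(x)$ and $x\psi'(x)$ are decreasing, and $1/(2x^2)\le\zeta''(x)\le1/x^2$.*

(ii) *We have*
$$
R_{\rm O}=\zeta(k)-\zeta(\kappa),\quad R_{\rm P}=\zeta(k+m)-\zeta(\kappa+m),\quad \mathcal E_j=\zeta(m)+\zeta(j)-\zeta(m+j).
$$
*Hence $G=\mathcal E_k-\mathcal E_\kappa$, and (1.1) holds.*

(iii) *$R((\mu,\eta),\hat p^{\rm P})\le R_{\rm P}+\theta^2/\{4(n_1+p)\}$.*

**Proof.** We have $\psi'(x)=\int_0^\infty e^{-xt}g(t)\,dt$ with $g(t)=t/(1-e^{-t})$. Integration by parts gives
$$
\zeta'(x)=1-x\psi'(x)=-\int_0^\infty e^{-xt}g'(t)\,dt .
$$
The function $g(t)-t/2=(t/2)\coth(t/2)$ increases, and $g(t)-t=t/(e^t-1)$ decreases. Thus $1/2\le g'\le1$, which proves (i).

The three formulas in (ii) follow directly from $E\log\{\chi^2(2j)/2\}=\psi(j)$. They give $G=\int_k^\kappa\int_0^m\zeta''(x+y)\,dy\,dx$, and (1.1) follows from (i).

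For (iii), the same logarithmic moments and $\psi(x+1)=\psi(x)+1/x$ yield
$$
R((\mu,\eta),\hat p^{\rm P})-R_{\rm P}
=E\sum_{i=0}^{Z-1}\Big(\frac{\kappa+m}{\kappa+m+i}-\frac{k+m}{k+m+i}\Big)
\le E\sum_{i=0}^{Z-1}\frac i{k+m}=\frac{\theta^2}{8(k+m)} .\qquad\Box
$$

For the next lemma we regard $\gamma$ as a parameter, with $\gamma=1$ standing for $\mu=0$. Put $y=-\log\gamma\ge0$, $v=\log\eta$ and $\vartheta=(v-y,v)$. After integrating out $\mu$, we have $X\sim\mathrm N_p(0,I_p/(\gamma\eta))$, and $\pi_{[\lambda]}$ becomes
$$
\Pi(d\vartheta)=\{dy+\lambda\delta_0(dy)\}\,dv .
$$
Let $\bar R(\vartheta,\hat p)$ and $\bar\Delta(\vartheta,\hat p)$ be the risk and the gain averaged over $\mu$ given $(\gamma,\eta)$. The argument is a form of the method of Blyth (1951). Related cutoffs were used for prediction by Brown, George and Xu (2008) and Li and Komaki (2026).

**Lemma 5.2.** *Let $\omega(\vartheta)=(1+|\vartheta|)^{-\delta}e^{-|\vartheta|/N}$. There are $c,C>0$, depending only on $p,n_1,\lambda$, such that for all $0\le\delta\le c$, all $N\ge1/c$ and every predictive density $\hat p$,*
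$$
\int\{\bar R(\vartheta,\hat p^{[\lambda]})-\bar R(\vartheta,\hat p)\}\,\omega(\vartheta)\,\Pi(d\vartheta)\le C(\delta+N^{-\delta}).
$$

**Proof.** The measure $\omega\Pi$ is finite and $\bar R(\cdot,\hat p^{[\lambda]})$ is bounded. The left-hand side is largest when $\hat p$ is Bayes for $\omega\Pi$. It then equals the integrated Kullback-Leibler divergence between the two Bayesian predictive densities. By the data processing inequality, this is at most the integrated divergence between the two posteriors, namely
$$
\int \tilde E\big[\omega\log(\omega/\tilde E\omega)\big]\,d\nu .
$$
Here $\tilde E$ is the posterior expectation and $\nu$ is the marginal measure of $(X,V)$, both under $\Pi$.

For every $u>0$, the integrand is at most $\tilde E[\omega\log(\omega/u)-\omega+u]$. We take $u=\omega(\hat\vartheta)$ with $\hat\vartheta=(\log(2/T),\log(2/V))$. Then $\hat\vartheta=\vartheta+\varepsilon$, where $-\varepsilon$ consists of the logarithms of independent standard gamma variables with shapes $m$ and $k$. By Tonelli's theorem, the bound becomes
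$$
\int E[D-1+e^{-D}]\,\omega(\vartheta)\,\Pi(d\vartheta),\qquad D=\log\omega(\vartheta)-\log\omega(\vartheta+\varepsilon).
$$
We have $D-1+e^{-D}\le D^2e^{|D|}$, and
$$
|D|\le2c|\varepsilon|,\qquad |D|\le(1+|\varepsilon|)^2\Big(\frac\delta{1+|\vartheta|}+\frac1N\Big).
$$
Choose $c\le1$ so small that $E[(1+|\varepsilon|)^4e^{2c|\varepsilon|}]<\infty$. Under $\Pi$, the radius $r=|\vartheta|$ has density at most a constant times $1+r$. The bound is therefore at most a constant times
$$
\int_0^\infty(1+r)^{1-\delta}e^{-r/N}\Big\{\frac{\delta^2}{(1+r)^2}+\frac1{N^2}\Big\}dr\le\delta+eN^{-\delta}.\qquad\Box
$$

**Lemma 5.3.** *For every $\lambda>0$, we have $G-M\ge\Psi_k(\lambda)-\Psi_\kappa(\lambda)$, where*
$$
\Psi_j(\lambda)=\frac1\lambda\int_{\mathbb R}H_j\log H_j\,dx+\mathcal E_j-\log\lambda .
$$

**Proof.** The integrals converge absolutely, because $H_j$ tends exponentially fast to $0$ at $-\infty$ and to $1$ at $+\infty$. By (5.1), $\bar\Delta(\vartheta,\hat p^{[\lambda]})$ depends only on $y$ and equals
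$$
\Delta_\lambda(y)=\int\{f_\kappa(x-y)\log H_\kappa(x)-f_k(x-y)\log H_k(x)\}\,dx .
$$
Since
$$
\int_{[0,\infty)}f_j(x-y)\{dy+\lambda\delta_0(dy)\}=H_j(x), \tag{5.3}
$$
the function $\Delta_\lambda$ is integrable with respect to $dy+\lambda\delta_0(dy)$. Its integral is $I=\int(H_\kappa\log H_\kappa-H_k\log H_k)\,dx$.

Let $\hat p$ be minimax and let $\Delta_0=\inf_\eta\Delta((0,\eta),\hat p)$. Put $a_N(y)=N^{-1}\int e^{-|(v-y,v)|/N}dv$. Then $a_N\le2$, $a_N(0)=\sqrt2$, and $a_N(y)\to\sqrt2$ as $N\to\infty$. We apply Lemma 5.2 with $\delta=0$ and discard the nonnegative gain of $\hat p$ on $y>0$. This gives
$$
\sqrt2\,\lambda\Delta_0\le\int a_N(y)\Delta_\lambda(y)\{dy+\lambda\delta_0(dy)\}+\frac CN .
$$
By dominated convergence, $\Delta_0\le I/\lambda$. Hence $M\le I/\lambda$, and the claim follows from $G=\mathcal E_k-\mathcal E_\kappa$. $\Box$

**Lemma 5.4.**

(i) $\Psi_j(\lambda)\le(8\pi\sigma_j/\lambda)^{1/2}$.

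(ii) $\Psi_j(1/j)\ge\zeta(j)+\log j-j\sigma_{j+1}$.

(iii) $\Psi_j((e-1)\sigma_j)\ge1-\log(e-1)$.

**Proof.** Let $\xi$ have density $f_j$, and put $J_j=-\int F_j\log F_j\,dx$. The variable $-\log F_j(\xi)$ is standard exponential. Integration by parts therefore gives the familiar bound for the cumulative entropy,
$$
0\le J_j=\mathrm{Cov}(\xi,\log F_j(\xi))\le\sigma_j .
$$
With $\phi(u)=\log(1+u)+u\log(1+1/u)$, we can rewrite $\Psi_j$ as
$$
\Psi_j(\lambda)=E\,\phi\Big(\frac{F_j(\xi)}{\lambda f_j(\xi)}\Big)-\frac{J_j}\lambda. \tag{5.4}
$$

For (i), the inequality $\log(1+u)\le\sqrt u$ implies $\phi(u)\le2\sqrt u$, so $\Psi_j(\lambda)\le2\lambda^{-1/2}\int\sqrt{f_j}$. The Cauchy-Schwarz inequality with the weight $1+(x-E\xi)^2/\sigma_j^2$ gives $\int\sqrt{f_j}\le(2\pi\sigma_j)^{1/2}$.

For (ii), (5.2) shows that $\Psi_j(1/j)=-jJ_{j+1}+\mathcal E_j+\log j$. By Lemma 5.1, $\mathcal E_j\ge\zeta(j)$.

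For (iii), we use Theorem 1.1 of Melbourne, Nayar and Roberto (2023): a log-concave density on $\mathbb R$ with variance $\sigma^2$ has entropy at least $1+\log\sigma$. The density $f_j$ is log-concave, so for $\lambda=(e-1)\sigma_j$,
$$
E\log\frac{F_j(\xi)}{\lambda f_j(\xi)}=\mathcal E_j-1-\log\lambda\ge-\log(e-1).
$$
Since $u\phi'(u)=u\log(1+1/u)$ is positive and increasing, $\phi(u)$ is increasing and convex in $\log u$. By Jensen's inequality and (5.4),
$$
\Psi_j(\lambda)\ge\phi\Big(\frac1{e-1}\Big)-\frac1{e-1}=1-\log(e-1).\qquad\Box
$$

### 5.2 Proofs

**Proof of Proposition 2.1.** The ratio $\rho=\hat p^{\rm O}/\hat p^{\rm P}$ is proportional to $(V+T+w)^{\kappa+m}/(V+w)^\kappa$. It is strictly decreasing up to $w_1=\max\{0,\kappa T/m-V\}$ and strictly increasing afterwards.

The difference $h_{\rm O}-h_{\rm P}$ has the sign of $D=\rho S_{\rm P}-S_{\rm O}$. For $w\ge w_1$ we have $S_{\rm O}(w)=\int_w^\infty\rho\,\hat p^{\rm P}>\rho(w)S_{\rm P}(w)$, so $D(w)<0$. On $(0,w_1)$ we have $D'=\rho'S_{\rm P}<0$. This proves the existence of $w_0$, and the formula for $\hat p^*$ follows from (2.1).

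Finally, $w_0=0$ if and only if $D(0+)=\rho(0+)-1\le0$, and $\rho(0+)=(1+T/V)^lB(k+m,l)/B(k,l)$. $\Box$

**Proof of Proposition 2.2.** Put $x=\log(T/V)$ and $x'=\log\{T/(V+w)\}$, and fix $\gamma=e^{-y}$. After integration with respect to $d\eta/\eta$, the likelihood of $\gamma$ is proportional to $\gamma^m/(V+\gamma T)^{m+k}$, and hence to $f_k(x-y)$. The predictive density given $\gamma$ is $\hat p^{\rm P}$ with $T$ replaced by $\gamma T$, which equals $\hat p^{\rm O}(w)f_\kappa(x'-y)/f_k(x-y)$. Averaging over the posterior of $y$ and using (5.3) gives the result. $\Box$

**Proof of Theorem 3.1.** We first compare $\hat p^*$ with $\hat p^{\rm P}$. Since $h_{\rm P}\le h_*<h_{\rm O}+h_{\rm P}$,
$$
\hat p^*(w)>h_{\rm P}(w)S_{\rm P}(w)S_{\rm O}(w)=\hat p^{\rm P}(w)S_{\rm O}(w).
$$
Under every $(\mu,\eta)$, the ratio $W/V$ has density $u^{l-1}(1+u)^{-\kappa}/B(k,l)$. Therefore $S_{\rm O}(W)$ is uniform on $(0,1)$, and
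$$
R((\mu,\eta),\hat p^*)-R((\mu,\eta),\hat p^{\rm P})<-E\log S_{\rm O}(W)=1 .
$$

To compare $\hat p^*$ with $\hat p^{\rm O}$, we follow Stein (1964) and condition on $T/V=t$ and $Z=z$. By scale equivariance, $\hat p^*(W)/\hat p^{\rm O}(W)$ is unchanged when $(T,V,W)$ is replaced by $(t,1,W/V)$. In the rest of the proof all predictive densities are evaluated at $(T,V)=(t,1)$.

Given $Z=z$, the ratio $W/(V+T)$ is independent of $T/V$. The conditional density of $W/V$ is therefore
$$
q(u)\propto u^{l-1}(1+t+u)^{-\kappa-m-z}\propto\hat p^{\rm P}(u)\,(1+t+u)^{-z}.
$$
Let $S$ and $h$ be its survival function and hazard rate. As $q/\hat p^{\rm P}$ is nonincreasing, $h\ge h_{\rm P}$.

By (2.1),
$$
\log\frac{\hat p^*(u)}{\hat p^{\rm O}(u)}=\log\frac{h_*(u)}{h_{\rm O}(u)}-\int_0^u(h_*-h_{\rm O}).
$$
This is a difference of two nonnegative terms. The second has expectation $\int S\,(h_*-h_{\rm O})\le\int Sh=1$ under $q$. By Proposition 2.1, the conditional gain is thus
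$$
\int_{w_0}^\infty S\Big\{h\log\frac{h_{\rm P}}{h_{\rm O}}-h_{\rm P}+h_{\rm O}\Big\}du
\ \ge\ \int_{w_0}^\infty S\Big\{h_{\rm P}\log\frac{h_{\rm P}}{h_{\rm O}}-h_{\rm P}+h_{\rm O}\Big\}du>0 .
$$
Averaging over $(t,z)$ gives $R((\mu,\eta),\hat p^*)<R_{\rm O}$. The gain of $\hat p^*$ at $\mu=0$ does not depend on $\eta$, so $M>G-1$. $\Box$

**Proof of Corollary 3.1.** Part (i) combines Theorem 3.1 with Lemma 5.1 (iii).

In part (ii), each of the $2s$ densities has positive gain, and the gain is concave in $\hat p$. This proves dominance. If $\mu$ has at most $s$ nonzero coordinates, we can select $s$ blocks with mean zero. The average of all $2s$ densities is at least half the average of the selected ones. By concavity and Theorem 3.1, the latter average gains more than $G_d-1$. $\Box$

**Proof of Theorem 3.2.** Let $r=\hat p/\hat p^{\rm O}$. Then
$$
1\ge\int_0^wr\,\hat p^{\rm O}>r(w)\{1-S_{\rm O}(w)\}.
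$$
Since $S_{\rm O}(W)$ is uniform, $E\log r(W)<-E\log\{1-S_{\rm O}(W)\}=1$.

Now let $\alpha=m-a>0$. Proposition 2.2 of Hamura and Kubokawa (2020) states that, as a function of $w$,
$$
\hat p^{(b,a)}(w)\propto w^{l-1}\int_0^1\frac{(1-\gamma)^{b-1}\gamma^{\alpha-1}}{(V+w+\gamma T)^{\kappa+\alpha}}\,d\gamma .
$$
The substitution $u=\gamma T/(V+w)$ gives
$$
\frac{\hat p^{(b,a)}(w)}{\hat p^{\rm O}(w)}\propto\int_0^{T/(V+w)}\Big(1-\frac{V+w}{T}u\Big)^{b-1}\frac{u^{\alpha-1}}{(1+u)^{\kappa+\alpha}}\,du,
$$
which is strictly decreasing in $w$ when $b\ge1$. $\Box$

**Proof of Theorem 3.3.** For (i), take $\lambda=1/k$ in Lemma 5.3. By Theorem 3.1 and Lemma 5.4 (i) and (ii),
$$
1>G-M\ge\log\Gamma(k+1)-k\psi(k)+k-k\sigma_{k+1}-(8\pi k\sigma_\kappa)^{1/2}.
$$
As $k\to0$, we have $-k\psi(k)\to1$, while $\sigma_{k+1}$ and $\sigma_\kappa$ stay bounded. The right-hand side therefore tends to $1$.

For (ii), take $\lambda=(e-1)\sigma_k$. By Lemma 5.4 (i) and (iii),
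$$
G-M\ge1-\log(e-1)-\Big\{\frac{8\pi\sigma_\kappa}{(e-1)\sigma_k}\Big\}^{1/2}.
$$
If $G\to\infty$, then $k/m\to0$ and $k/\kappa\to0$ by (1.1). Since $x\psi'(x)$ is decreasing, eventually
$$
\frac{\sigma_\kappa^2}{\sigma_k^2}\le\frac{\psi'(m)+\psi'(\kappa)}{\psi'(k)}\le\frac km+\frac k\kappa ,
$$
which tends to $0$. $\Box$

**Proof of Theorem 3.4.** *Sufficiency in (i).* Let $\lambda\le1/k$. By (5.2), $H_k\le F_{k+1}<1$. We have $U'=U+\log Q$, where $Q=V/(V+W)$ is independent of $(U',Z)$. Applying this at $\mu=0$ to the distribution functions and to the densities gives
$$
H_k(x)=E\,H_\kappa(x+\log Q). \tag{5.5}
$$

Condition on $Z=z$ and put $\beta(x)=e^x/(1+e^x)$. The density of $U'$ is $g\propto f_\kappa\beta^z$, so
$$
\frac{H_\kappa'(x)}{g(x)}\propto\beta(x)^{-z}\big[1+\lambda\{m-(m+\kappa)\beta(x)\}\big].
$$
This ratio is strictly decreasing as long as it is nonnegative. Once negative, it stays negative.

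Fix $\alpha\in(0,1)$ and let $q,q'$ be the conditional $\alpha$-quantiles of $U,U'$. We claim that $H_\kappa(q')>H_k(q)$. If $H_\kappa'(q')<0$, then $H_\kappa$ decreases to $1$ on $[q',\infty)$, so $H_\kappa(q')>1>H_k(q)$.

Otherwise we use the Neyman-Pearson argument. Let $c=H_\kappa'(q')/g(q')\ge0$ and $\tau(x)=P(x\le q+\log Q)\in[0,1)$. Then $\int\tau g=\alpha$, and $\int\tau H_\kappa'=H_k(q)$ by (5.5). Hence
$$
H_\kappa(q')-H_k(q)=\int\{1(x\le q')-\tau(x)\}\{H_\kappa'(x)-c\,g(x)\}\,dx>0,
$$
because the integrand is positive for $x<q'$ and nonnegative for $x>q'$. This proves the claim. Taking logarithms, integrating over $\alpha$ and averaging over $Z$ shows that (5.1) is positive.

*Necessity in (i).* Let $\lambda>1/k$, take $\eta=1$ and let $\theta\to\infty$. We have $H_k=F_{k+1}+(\lambda-1/k)f_k$ and $1-F_{k+1}(x)=O(e^{-(k+1)x})$. There are thus $c>0$ and $x_0$ such that $\log H_k(x)\ge ce^{-kx}$ for $x\ge x_0$. Since $T/\theta\to1$ in probability, Fatou's lemma gives
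$$
\liminf\ \theta^kE[\log H_k(U);\,U\ge x_0]\ge c\,EV^k>0 .
$$
Next, $E\log^2F_k(U)\le2$, so the Cauchy-Schwarz inequality gives
$$
E[\log H_k(U);\,U<x_0]\ge-\{2P(U<x_0)\}^{1/2}.
$$
Here $P(U<x_0)\le P(T<\theta/4)+P(V>e^{-x_0}\theta/4)$ is exponentially small in $\theta$.

Finally, $\log H_\kappa(x)\le\lambda f_\kappa(x)\le C\min\{1,e^{-\kappa x}\}$. Splitting on the event $\{T<\theta/4\}$ shows that $E\log H_\kappa(U')\le C'\theta^{-\kappa}$ for large $\theta$. Since $\kappa>k$, (5.1) is negative for large $\theta$.

*Part (ii).* Suppose that a density dominates $\hat p^{[\lambda]}$, and let $\bar p$ be the average of the two. The logarithm is strictly concave and the sampling distributions are mutually absolutely continuous. Hence $\bar p$ has strictly smaller risk than $\hat p^{[\lambda]}$ at every parameter value.

Apply Lemma 5.2 to $\bar p$ along a sequence with $\delta\to0$ and $N^{-\delta}\to0$. Then $\omega\to1$ pointwise, and Fatou's lemma yields
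$$
\int\{\bar R(\vartheta,\hat p^{[\lambda]})-\bar R(\vartheta,\bar p)\}\,\Pi(d\vartheta)\le0 .
$$
This contradicts the positivity of the integrand.

*Part (iii).* For $\lambda=1/k$ we have $H_k<1$ and $H_\kappa>f_\kappa/k$. At $\mu=0$, (5.1) therefore exceeds $-\mathcal E_\kappa-\log k$. By Lemma 5.1 (ii), this equals $G-\mathcal E_k-\log k=G-A$. $\Box$
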